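# Exact Posteriors of Ancestor Relations by Adding One Edge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Meng and Tian (2015) proved that, under a structure-modular prior, the posteriors of all ancestor relations in a Bayesian network with $n$ nodes can be computed in $O(n^2 5^{n-1})$ time and $O(3^n+n2^n)$ space. We give a short, self-contained proof of this theorem. A node $s$ fails to be an ancestor of $t$ exactly when the edge $t\to s$ can be added without creating a cycle. Consequently, the posterior of this event is a ratio of two ordinary sums over DAGs, which differ in the local weights of one node. Direct evaluation of these sums already improves on the stated bounds. We also recover the $O(n3^n)$ all-pairs bound of Pensar et al. (2020) and treat $s\rightsquigarrow p\rightsquigarrow t$ relations.

## 1 INTRODUCTION

When a Bayesian network is read causally, a variable $s$ can influence a variable $t$ only if the directed acyclic graph (DAG) has a directed path from $s$ to $t$. We write $s\rightsquigarrow t$ for this *ancestor relation*. Data seldom single out one DAG, so it is natural to ask for the posterior probability of the relation, averaged over all DAGs.

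For a single edge, the average is a sum of products of local weights, which Tian and He (2009) evaluate by dynamic programming. An ancestor relation appears harder, because it is not a product of conditions on individual parent sets. Parviainen and Koivisto (2011) handled it for order-modular priors, which favor DAGs with many topological orders. Chen, Meng and Tian (2015) handled structure-modular priors, including the uniform prior. Their main result (their Theorem 2) gives $O(n5^{n-1})$ time for one relation and $O(n^2 5^{n-1})$ time for all relations, in $O(3^n+n2^n)$ space. Pensar et al. (2020) later lowered the time for all relations to $O(n3^n)$.

In this paper we show that the theorem needs no dynamic program of its own. The sum already ranges over acyclic graphs, so forcing the edge $t\to s$ forbids every path from $s$ to $t$. Sections 4.1–4.3 contain the whole proof. Sections 4.4 and 4.5 give extensions on which the proof does not depend.

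## 2 PRELIMINARIES

Let $V=\{1,\dots,n\}$, and let $Pa_i^G$ be the parent set of node $i$ in a DAG $G$. A *sink* is a node without children. A *weight system* $B$ assigns a real number $B_i(X)$ to each $i\in V$ and $X\subseteq V-\{i\}$. The *$B$-weight* of a DAG $G$ over $S\subseteq V$ is $\prod_{i\in S}B_i(Pa_i^G)$. Define

$$
H_B(S)\equiv\sum_{G\text{ a DAG over }S}\ \prod_{i\in S}B_i(Pa_i^G),
\qquad
A_i(U)\equiv\sum_{X\subseteq U}B_i(X)\quad (i\notin U). \tag{1}
$$

In particular, $H_B(\emptyset)=1$.

We use the model of Chen, Meng and Tian (2015). The prior is structure-modular and the marginal likelihood of the data $D$ decomposes over the nodes. Taking $B_i$ to be the product of the prior factor and the local score of node $i$, we have

$$
P(G,D)=\prod_{i\in V}B_i(Pa_i^G),\qquad P(D)=H_B(V)>0. \tag{2}
$$

A missing normalizing constant in the prior cancels from all posteriors. As in their analysis, obtaining a value $B_i(X)$, accessing a table and performing an arithmetic operation each have unit cost, and space is the number of values stored. We assume no bound on the indegree.

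## 3 PREVIOUS APPROACHES

Chen, Meng and Tian (2015) classify DAGs by the set $T$ of descendants of $s$. They compute a table $H_s(S,T)$, indexed by nested pairs of sets, by inclusion–exclusion over sinks. Cases are distinguished according to whether $s$ is a sink and whether the removed sinks meet $T$.

Pensar et al. (2020) also split a DAG into the descendants and non-descendants of $s$. They factor its weight along this split and compute forward and backward sums for the two parts. The backward sum has to ensure that every node in its part is reachable from $s$, and it needs a further inclusion–exclusion argument.

Harviainen and Parviainen (2025) study weighted counting of DAGs under precedence and ancestral constraints, with complexity governed by the structure of the constraint graph. Forbidding $s\rightsquigarrow t$ amounts to one precedence constraint, so the sum in our Lemma 1 is a special case of their problem.

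Our proof of the main theorem uses no descendant sets, backward sums or algorithm for constrained sums. Its ingredients are known. Lemma 2 is Robinson's (1973) recurrence in the weighted form of Tian and He (2009, Proposition 2), which the first two approaches above also use. We reprove it in full. The link between ancestors and cycle-creating edges is the usual legality test in structure MCMC (Giudici and Castelo, 2003), and Ban et al. (2024) add edges to an acyclicity constraint to impose partial orders in continuous optimization. Our contribution is to absorb the added edge into the local weights, after which the theorem follows from the recurrence for $P(D)$ alone.

## 4 BAYESIAN LEARNING OF ANCESTOR RELATIONS

### 4.1 Reduction and Recurrence

Fix distinct nodes $s$ and $t$. For any weight system $B$, let $B^{t\to s}$ agree with $B$ at every node other than $s$, and put

$$
B^{t\to s}_s(X)\equiv
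\begin{cases}
B_s(X)+B_s(X-\{t\}) & \text{if } t\in X,\\
0 & \text{if } t\notin X.
\end{cases} \tag{3}
$$

**Lemma 1** *The total $B$-weight of the DAGs over $V$ with no directed path from $s$ to $t$ is $H_{B^{t\to s}}(V)$.*

*Proof.* A DAG has no path from $s$ to $t$ if and only if it is still acyclic once the edge $t\to s$ is included. These DAGs therefore fall into disjoint pairs: an arbitrary DAG $G$ containing $t\to s$, and $G$ with that edge deleted. The two members differ only in the parent set of $s$, so by Eq. (3) their $B$-weights add up to the $B^{t\to s}$-weight of $G$. DAGs that do not contain $t\to s$ have $B^{t\to s}$-weight zero. □

By Eq. (2), it follows that

$$
\boxed{\,P(s\rightsquigarrow t\mid D)=1-\frac{H_{B^{t\to s}}(V)}{H_B(V)}\,} \tag{4}
$$

One recurrence evaluates both the numerator and the denominator.

**Lemma 2** *For every weight system $B$ and every nonempty $S\subseteq V$,*

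$$
H_B(S)=\sum_{\emptyset\ne W\subseteq S}(-1)^{|W|+1}\,H_B(S-W)\prod_{j\in W}A_j(S-W). \tag{5}
$$

*Proof.* A DAG over $S$ in which all nodes of $W$ are sinks consists of an arbitrary DAG over $S-W$ and, for each $j\in W$, an arbitrary parent set within $S-W$. The term for $W$, without its sign, is thus the total weight of these DAGs. Every DAG over $S$ has some number $k\ge1$ of sinks, and its weight enters the right side with coefficient $\sum_{m=1}^k(-1)^{m+1}\binom km=1$. □

### 4.2 Overall Algorithm

**Algorithm 1** Posterior probability of $s\rightsquigarrow t$.

(a) Tabulate all $A_i(U)$ directly from Eq. (1).

(b) Tabulate all $H_B(S)$ from Eq. (5), in order of increasing $|S|$.

(c) Repeat (a) and (b) with $B^{t\to s}$ in place of $B$, and output the value in Eq. (4).

### 4.3 Time and Space Complexity

There are $3^n$ nested pairs of subsets of $V$. Step (a) makes at most one addition for each node $i$ and pair $X\subseteq U$. Step (b) makes $O(n)$ operations for each pair $W\subseteq S$. Algorithm 1 therefore takes $O(n3^n)$ time, and its tables have $O(n2^n)$ entries. For all relations, we run it $n(n-1)$ times and reuse the space. Since $n(3/5)^n$ is bounded, we have proved the theorem of Chen, Meng and Tian (2015), with smaller bounds.

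**Theorem 1** *Under any structure-modular prior, the posterior of one ancestor relation can be computed in $O(n3^n)$ time, and the posteriors of all $n(n-1)$ relations in $O(n^3 3^n)$ time, using $O(n2^n)$ space. In particular, $O(n5^{n-1})$ and $O(n^2 5^{n-1})$ time suffice, respectively, with $O(3^n+n2^n)$ space.*

### 4.4 Efficient Computation for All Pairs

The runs for different pairs can share their work. Summing Eq. (3) over $X\subseteq U$ shows that passing from $B$ to $B^{t\to s}$ has only one effect on the tables $A_i$:

$$
A_s(U)\text{ is replaced by }0\text{ whenever }t\notin U. \tag{6}
$$

For $U\subsetneq S$, let $M(U,S)\equiv(-1)^{|S-U|+1}\prod_{j\in S-U}A_j(U)$. Give a strictly increasing chain of sets the weight $\prod M(U,S)$, taken over its steps $(U,S)$. Unrolling Eq. (5) shows that $H_B(S)$ is the total weight of the chains from $\emptyset$ to $S$. The total weight $R(U)$ of the chains from $U$ to $V$ satisfies

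$$
R(V)=1,\qquad R(U)=\sum_{S\supsetneq U}M(U,S)R(S)\quad(U\ne V).
$$

Each chain from $\emptyset$ to $V$ has exactly one step $(U,S)$ with $s\in S-U$. The replacement (6) makes the weight of the chain zero if $t\notin U$, and leaves it unchanged otherwise. By Lemma 1, $P(s\rightsquigarrow t,D)$ is the total weight removed, so

$$
P(s\rightsquigarrow t,D)=\sum_{U\subseteq V-\{s,t\}}H_B(U)\,C_s(U),
\qquad
C_s(U)\equiv\sum_{S\supseteq U\cup\{s\}}M(U,S)R(S). \tag{7}
$$

Process the sets $U$ in order of decreasing size. For each $S\supsetneq U$, compute $M(U,S)R(S)$ and add it to $R(U)$ and to every $C_s(U)$ with $s\in S-U$. This takes $O(n3^n)$ time and $O(n2^n)$ space. Evaluating Eq. (7) for all pairs takes a further $O(n^2 2^n)$ time, and dividing by $H_B(V)$ gives the posteriors. We have recovered the bound of Pensar et al. (2020).

**Theorem 2** *The posteriors of all ancestor relations can be computed in $O(n3^n)$ time and $O(n2^n)$ space.*

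The forward–backward form of Eq. (7) is not new. It is the sum in Proposition 3 of Tian and He (2009), restricted to the sets $U$ that omit $t$.

Eq. (4) also accepts any other algorithm for $H_B(V)$. Koivisto and Röyskö (2020, Theorem 2) show that this sum can be computed with $O(2.985^n)$ arithmetic operations for any real weight system. Hence $O(n^2\,2.985^n)$ arithmetic operations suffice for all ancestor relations.

### 4.5 Exact Learning of $s\rightsquigarrow p\rightsquigarrow t$ Relations

Let $s,p,t$ be distinct. In a DAG, a path from $s$ to $t$ through $p$ exists exactly when $s\rightsquigarrow p$ and $p\rightsquigarrow t$. We use Lemma 1 for the first relation. For the second, we follow Chen, Meng and Tian (2015) in fixing a descendant set, counting a node as its own descendant.

**Lemma 3** *Let $T$ be a set of nodes of a DAG $G$, with $p\in T$. Then $T$ is the set of descendants of $p$ if and only if every node $i\ne p$ satisfies*

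$$
i\in T\iff Pa_i^G\cap T\ne\emptyset. \tag{8}
$$

*Proof.* The descendant set satisfies (8). Together with $p\in T$, condition (8) determines membership in $T$ node by node along a topological order, so no other set does. □

Obtain $B^T$ from $B$ by setting $B_i(X)$ to zero whenever $i\ne p$ and the parent set $X$ violates (8). By Lemma 3, this preserves the weight of each DAG in which $p$ has descendant set $T$, and gives every other DAG weight zero. Applying Lemma 1 to $B^T$ yields

$$
P(s\rightsquigarrow p\rightsquigarrow t,D)=\sum_{T:\ \{p,t\}\subseteq T\subseteq V}\Big(H_{B^T}(V)-H_{(B^T)^{p\to s}}(V)\Big). \tag{9}
$$

Each of the $2^{n-2}$ terms takes $O(n3^n)$ time, and the space is reused.

**Theorem 3** *The posterior of any $s\rightsquigarrow p\rightsquigarrow t$ relation can be computed in $O(n6^n)$ time and $O(n2^n)$ space.*

This implies the $O(n7^{n-2})$ time and $O(4^{n-2}+3^n)$ space bounds in Theorem 3 of Chen, Meng and Tian (2015).

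The recursion in their Theorem 1 is also a special case of Lemma 2. Take $p=s$. For $s\in S$, Lemma 3 shows that $H_{B^T}(S)$ is their $H_s(S,T\cap S)$. Under $B^T$, the sum $A_j(U)$ becomes $A_j(U-T)$ for $j\notin T$, and $A_j(U)-A_j(U-T)$ for $j\in T-\{s\}$. If $\{s\}\subsetneq T\subseteq S$, then $s$ is not a sink in any DAG of nonzero weight. The terms of Eq. (5) with $s\in W$ therefore vanish, and what remains is part (2) of their theorem. Part (1) consists of Eq. (5) for $B$ and the first sentence of its proof with $W=\{s\}$.

## 5 AN EXAMPLE

We report no experiments, but a small case can be checked by hand. Let $V=\{s,t,r\}$ and let all weights equal 1, so that $A_j(U)=2^{|U|}$ and $H_B(V)=25$. Write $H'$ for $H_{B^{t\to s}}$. Eqs. (5) and (6) give

$$
H'(\{s\})=H'(\{s,r\})=0,\quad H'(\{t\})=H'(\{r\})=1,\quad H'(\{s,t\})=2,\quad H'(\{t,r\})=3.
$$

The nonzero terms of Eq. (5) for $H'(V)$ come from $W=\{s\}$, $\{r\}$ and $\{s,r\}$. They give $H'(V)=12+8-4=16$, so $s\rightsquigarrow t$ has probability $9/25$. Indeed, eight DAGs contain the edge $s\to t$, and the only other DAG with a path from $s$ to $t$ is $s\to r\to t$.

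## 6 SUMMARY

We have expressed the posterior of an ancestor relation through two ordinary weighted sums over DAGs. This identity and the standard sink recurrence prove the theorem of Chen, Meng and Tian (2015) in full. The same reduction gives the $O(n3^n)$ all-pairs bound and extends to paths through a prescribed node.

As in the earlier work, the running times are exponential and count exact arithmetic operations. Eqs. (4) and (5) involve subtraction, so a floating-point implementation would have to guard against cancellation.
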